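# Local Minimization of Well-Conditioned Quadratic Bilevel Programs Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing a local minimizer of a bilevel program with strongly convex quadratic objectives at both levels. The problem is shown to be PLS-complete even when there are no upper level constraints, the lower level is separable, the constraint gradients of the KKT reformulation are orthonormal, the coefficients are integers bounded by the dimension, and the upper level Hessian has condition number at most 34. On the same class, finding a C-stationary point is CLS-hard. With the same lower level and the same bound on the condition number, active set descent can require exponentially many steps under every choice of working sets. For this lower level we also give two polynomial algorithms. One requires the Hessian to be strictly diagonally dominant in the slack and multiplier variables, and any fixed relaxation of this dominance is PLS-complete. The other requires condition number at most $1+c/\log n$, for an absolute constant $c>0$.

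**Keywords** Bilevel programming · Active set method · Condition number · PLS-completeness

**Mathematics Subject Classification** 90C26, 90C33, 90C60

## 1 Introduction

A convex quadratic bilevel program has the form

$$(QBP)\qquad \min_{x,y}\ F(x,y)\quad\text{subject to}\quad (x,y)\in Z,\quad y\in\operatorname*{argmin}_{y'}\{f(x,y')\mid (x,y')\in Y\},$$

where $Z$ and $Y$ are polyhedra, $F$ is a strongly convex quadratic, and $f$ is a quadratic that is strongly convex in $y$. The feasible set is a finite union of polyhedra, one for each working set of the lower level. Minimizing $F$ on one of them is easy, so it is natural to pass from piece to piece until a local minimizer is reached.

Descent methods for such problems go back to Vicente, Savard and Júdice [20]. Fukushima and Tseng [6] gave an active set method for linear complementarity constraints under a uniform linear independence condition. Khatana and Panda [12] developed a working set scheme that allows coupling constraints and terminates finitely for quadratic $F$. Further methods appear in [2, 8]. Finite termination leaves open whether a local minimizer can be found efficiently.

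Checking local optimality in bilevel programming is NP-hard [20]. So is finding a local minimizer of a linear bilevel program (Prokopyev and Ralphs [14]) or of a nonconvex quadratic over a polytope (Ahmadi and Zhang [1]). Sugishita and Carvalho [19] give a polynomial algorithm for a linear class with one upper level variable.

These hardness results do not settle the regular case, in which the KKT reformulation satisfies the linear independence constraint qualification (MPEC-LICQ). This condition is generic among complementarity constrained programs [18]. It reduces local optimality in $QBP$ to a sign test on unique multipliers [16]. If $F$ is also well conditioned, then the usual sources of difficulty are absent, and one might expect a polynomial algorithm.

We show that no such algorithm exists unless every problem in the local search class PLS can be solved in polynomial time. It is enough to consider

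$$(RBP)\qquad \min_{x,y\in\mathbb R^n}\ F(x,y)\quad\text{subject to}\quad y=\operatorname*{argmin}_{y'}\{\tfrac12\|x+y'\|^2\mid y'\ge x\}.$$

Every instance has the following properties.

(a) $F$ is a strongly convex quadratic with rational coefficients. The condition number of its Hessian is denoted by $\kappa$.

(b) The lower level has identity Hessian and orthonormal constraint gradients. Its solution is $y=|x|$, taken componentwise.

(c) Every $x\in\mathbb R^n$ is admissible, and MPEC-LICQ holds at every feasible point.

Thus $RBP$ satisfies all the standing assumptions of [12]. Put $\kappa^*=17+12\sqrt2<34$. We prove the following for every fixed $\kappa_0>\kappa^*$.

1. Finding a local minimizer of $RBP$ is PLS-complete for $\kappa\le\kappa_0$ and integer coefficients of absolute value at most $n$. It is already PLS-hard to come within distance $1/2$ of one (Theorem 3.2).
2. On the same class, finding a C-stationary point is CLS-hard (Corollary 3.1). This is the weaker type of point delivered by regularization methods [17].
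3. Some instances with $\kappa\le\kappa_0$ have a starting point from which active set descent needs exponentially many steps (Theorem 3.3). No complexity assumption is needed here.

We complement these results with two algorithms for $RBP$. The first needs at most $n$ pivots under strict diagonal dominance, and its threshold is sharp (Theorem 3.4). The second is polynomial when $\kappa-1$ is at most an explicit quantity of order $1/\log n$ (Theorem 3.5).

To our knowledge, no hardness result was known under MPEC-LICQ with a bounded condition number. The closest work concerns nonconvex quadratic programs. Fearnley et al. [5] proved that computing their KKT points is CLS-complete, and Deligkas et al. [4] study the case of polynomially bounded coefficients.

Our basic function is a variant of Nesterov's Chebyshev–Rosenbrock functions, whose winding valleys are studied in [7, 9]. It was also suggested by Yarotsky's approximation of a parabola by iterated tent maps [21]. The new observation is that, for tent slopes between $1$ and $\sqrt2$, the valley is exponentially flat although every piece is uniformly well conditioned.

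Section 2 contains the prerequisites, Section 3 the results and proofs, and Section 4 three examples.

## 2 Preliminaries

Put $u=(y+x)/2$, $v=(y-x)/2$ and $z=(u,v)$. Up to a factor 2, these are the multipliers and slacks of the lower level. Then $RBP$ becomes

$$\min\ F(z)=\tfrac12z^THz-g^Tz\quad\text{subject to}\quad u\ge0,\ \ v\ge0,\ \ u^Tv=0. \tag{1}$$

The change of variables is a multiple of an orthogonal map, so $H$ has condition number $\kappa$. Its *dominance ratio* is

$$\varrho=\max_j\ \frac1{H_{jj}}\sum_{k\ne j}|H_{jk}|.$$

A *branch* chooses one coordinate in each pair $(u_i,v_i)$. The chosen coordinates are required to be nonnegative and the others to vanish. Branches correspond to working sets, and to closed orthants in $x$.

A *kinked quadratic* is a function $\Phi(x)=\hat\Phi(x,|x|)$, where $\hat\Phi(x,y)$ is a polynomial of degree at most two. We call $\hat\Phi$ a *representative* of $\Phi$. Adding multiples of $y_i^2-x_i^2$ changes the representative but not the function. Thus $RBP$ is the minimization of a kinked quadratic with a strongly convex representative. The left and right partial derivatives of $\Phi$ are written $\partial_i^-\Phi$ and $\partial_i^+\Phi$.

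**Definition 2.1** *Let $\delta\ge0$. At a given point, $\Phi$ is $\delta$-minimal in coordinate $i$ if $\partial_i^-\Phi\le\delta$ and $\partial_i^+\Phi\ge-\delta$. It is $\delta$-critical in coordinate $i$ if the closed interval between these two derivatives meets $[-\delta,\delta]$. The point is C-stationary if $\Phi$ is $0$-critical in every coordinate.*

The last condition is C-stationarity of (1) in the sense of [16]. Note that $\delta$-minimality implies $\delta$-criticality.

**Lemma 2.1** *A feasible point $z$ of (1) is a local minimizer if and only if $\nabla_jF(z)=0$ whenever $z_j>0$, and $\nabla_jF(z)\ge0$ whenever both coordinates in the pair of $j$ vanish. Equivalently, $F(x,|x|)$ is $0$-minimal in every coordinate. Finding such a point belongs to PLS.*

*Proof* By convexity, $z$ is a local minimizer exactly when it minimizes $F$ on every branch containing it. The stated conditions are the KKT conditions of these branches.

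For membership in PLS, give each branch its minimum value as cost. This rational number can be computed in polynomial time. Call two branches neighbours if they differ in one pair. If the minimizer on a branch is not a local minimizer, then some vanishing pair has a negative derivative in its unchosen coordinate. Switching that pair lowers the cost. □

We use two known results. See [10] for the class PLS and [5] for CLS.

**Fact 1** (Schäffer and Yannakakis [15]). Given symmetric nonnegative integer weights $\omega_{ij}$ in binary, with $\omega_{ii}=0$, it is PLS-complete to find $\sigma\in\{\pm1\}^m$ with $\sigma_i\sum_j\omega_{ij}\sigma_j\le0$ for all $i$. This is local Max-Cut.

**Fact 2** (Fearnley et al. [5], after rescaling the box). Given a quadratic polynomial $\Psi$ with integer coefficients and $\varepsilon>0$ in binary, it is CLS-complete to find $\xi\in[-2,2]^d$ such that $\partial_i\Psi(\xi)\le\varepsilon$ whenever $\xi_i>-2$, and $\partial_i\Psi(\xi)\ge-\varepsilon$ whenever $\xi_i<2$.

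*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $t^\pm=\max(\pm t,0)$. The *mass* of a matrix is the sum of the absolute values of its entries. It bounds the spectral norm and every absolute row sum.

## 3 Methodology

The hardness proof has three steps.

- We build a well-conditioned function whose auxiliary variables, at any stationary point, cancel almost all the force on one distinguished variable.
- We attach a copy of it to each variable of an arbitrary kinked quadratic. The sum is well conditioned, and its stationary points are almost stationary for the original function on a box.
- We encode local Max-Cut in a kinked quadratic, with no need to keep it convex or well conditioned.

### 3.1 Construction of a Flat Valley

Fix a dyadic rational $\theta\in(1.4,\sqrt2)$ and an integer $\ell\ge1$. Put

$$c_l=(\theta/2)^l,\qquad \delta_\ell=2(\theta^2/2)^\ell,\qquad J_\theta=\left[\tfrac12(\theta-1)^2,\ \tfrac12(\theta+1)^2\right].$$

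For $w=(w_0,\dots,w_\ell)$, with the convention $w_{\ell+1}=0$, define

$$G(w)=\frac12\sum_{l=0}^{\ell}r_l^2,\qquad r_l=w_{l+1}-\theta(|w_l|-c_l). \tag{2}$$

The number $\delta_\ell$ decreases exponentially in $\ell$. The ratio of the endpoints of $J_\theta$ tends to $\kappa^*$ as $\theta\uparrow\sqrt2$.

**Lemma 3.1** *$G$ has a representative with dyadic coefficients whose Hessian has spectrum in $J_\theta$ and absolute row sums at most 3.*

*Proof* Write $y_l=|w_l|$ and $a=(1+\theta^2)/2$. Using $y_l^2=w_l^2$, twice the quadratic part of (2) can be written as

$$\frac{\theta^2-1}{2}\,w_0^2+\sum_{l=0}^{\ell-1}\left(a\,y_l^2-2\theta\,y_lw_{l+1}+a\,w_{l+1}^2\right)+a\,y_\ell^2 .$$

This form is block diagonal in $(w,y)$. Its eigenvalues are $(\theta^2-1)/2$, $a$ and $a\pm\theta=(\theta\pm1)^2/2$. Its largest absolute row sum is $a+\theta<3$. □

**Lemma 3.2** *Suppose $G$ is $0$-critical at $w$ in the coordinates $w_1,\dots,w_\ell$. Then there is $\pi\ge0$ with*

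$$|\partial_0^\pm G(w)|\le\pi,\qquad |w_l|\le2c_l+2\pi\quad(0\le l\le\ell),$$

*such that one of the following holds:*

*(i) $\pi\le\delta_\ell$;*

*(ii) $|w_0|>2$, $\pi>0$ and $\partial_0G(w)=\pi\operatorname{sign}w_0$.*

*Proof* Criticality means that

$$r_{l-1}=\theta s_lr_l\qquad(1\le l\le\ell), \tag{3}$$

where $s_l\in[-1,1]$, and $s_l=\operatorname{sign}w_l$ if $w_l\ne0$. Put $\pi=\theta^{\ell+1}|r_\ell|$. By (3), $|r_l|\le\theta^{-l-1}\pi$. In particular, $|\partial_0^\pm G|=\theta|r_0|\le\pi$.

Let $o_l=|w_l|-2c_l$. Since $2c_{l+1}=\theta c_l$, we have $o_{l+1}\ge\theta o_l+r_l$. Also $o_{\ell+1}<0$. Therefore

$$o_l\le\sum_{j=l}^{\ell}\theta^{\,l-j-1}|r_j|\le\frac{\pi}{\theta^2-1}\le2\pi .$$

If $|w_\ell|\le2c_\ell$, then $|r_\ell|\le\theta c_\ell$. Hence $\pi\le\theta^2(\theta^2/2)^\ell\le\delta_\ell$, which is (i).

Otherwise the statement

$$|w_l|>2c_l\quad\text{and}\quad r_l<0 \tag{4}$$

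holds for $l=\ell$. Suppose it holds for some $l\ge1$. By (3), $s_lr_{l-1}<0$, and so

$$\theta c_{l-1}=2c_l<|w_l|<s_l\,\theta\,(|w_{l-1}|-c_{l-1}).$$

For $s_l=-1$ the right side is at most $\theta c_{l-1}$, which is impossible. Thus $s_l=1$, $|w_{l-1}|>2c_{l-1}$ and $r_{l-1}=\theta r_l<0$. By induction, (4) holds for $l=0$, and $\theta r_0=-\pi$. This gives (ii). □

### 3.2 Reduction to a Bounded Condition Number

**Theorem 3.1** *Fix $\kappa_0>\kappa^*$. Let $\Psi$ be any kinked quadratic on $\mathbb R^d$, given by a representative with dyadic coefficients, and let $\delta\in(0,1]$ be rational. In polynomial time one can construct an instance of $RBP$ with $n\ge d$, $\kappa\le\kappa_0$ and integer coefficients of absolute value at most $n$, which has the following property.*

*Every C-stationary point $x$ lies in $[-3,3]^n$. Its first $d$ coordinates $\xi$ satisfy $\|\xi\|_\infty\le2+\delta$, and for each $i\le d$ one of the following holds:*

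*(A) $\Psi$ is $\delta$-critical at $\xi$ in coordinate $i$, and is $\delta$-minimal there if $x$ is a local minimizer;*

*(B) $|\xi_i|>2$ and $\xi_i\,\partial_i\Psi(\xi)<0$.*

*Proof* Choose $\theta$ and a rational $\tau\in(0,0.01)$ so that $J_\theta$, enlarged by $2\tau$ at each end, has endpoint ratio at most $\kappa_0$.

*Step 1: Conditioning.* Compute $M\ge1$ with $|\partial_i^\pm\Psi(\xi)|\le M(1+\|\xi\|_\infty)$ for all $i$ and $\xi$. Choose a negative power of two $\eta$ such that $8\eta M\le\delta$, the coefficients of $\eta\hat\Psi$ are at most 1 in absolute value, and its Hessian has mass at most $\tau$. Choose $\ell$ with $\delta_\ell\le\eta\delta$. Both $\log(1/\eta)$ and $\ell$ can be taken polynomial in the input length. Define

$$\Phi=\eta\Psi(\xi)+\sum_{i=1}^dG(\xi_i,w^i_1,\dots,w^i_\ell). \tag{5}$$

By Lemma 3.1, $\Phi$ has a dyadic representative $\hat\Phi$ whose Hessian has spectrum within $\tau$ of $J_\theta$.

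At a C-stationary point of $\Phi$, apply Lemma 3.2 to the $i$th copy of $G$, obtaining $\pi_i$. In case (i), the derivatives of this copy in $\xi_i$ are at most $\eta\delta$ in absolute value, which gives (A). In case (ii), $\eta\,\partial_i\Psi=-\pi_i\operatorname{sign}\xi_i$, which gives (B).

In both cases $\pi_i\le\eta M(1+\|\xi\|_\infty)$. Hence

$$\|\xi\|_\infty\le2+\tfrac\delta4(1+\|\xi\|_\infty).$$

It follows that $\|\xi\|_\infty\le3$, and then that $2\pi_i\le\delta$. So all coordinates are at most $2+\delta$ in absolute value.

*Step 2: Small coefficients.* We remove the low-order binary digits of $\hat\Phi$ by adding variables. For $k\ge1$, let $C_k$ be the inverse of the matrix $(2^{-|i-j|})_{i,j=0}^k$ of Kac, Murdock and Szegő [11]. Direct multiplication shows that $C_k$ is tridiagonal, with diagonal $\frac13(4,5,\dots,5,4)$ and off-diagonal entries $-\frac23$. Its spectrum lies in $[\frac13,3]$.

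Discard the constant term of $\hat\Phi$. Let $R$ be the total number of nonzero binary digits in the absolute values of its coefficients. Let $N$ be the least power of two with $N\ge7R/\tau$.

Each digit of value less than $N^{-2}$ contributes a monomial $\pm2^{-k}N^{-2}\alpha\beta$, where $k\ge1$ and each of $\alpha,\beta$ is a variable of $\hat\Phi$ or the constant 1. Introduce new upper level variables $t=(t_0,\dots,t_k)$ for this monomial, and replace it by

$$\frac12t^TC_kt+\frac{\alpha t_0\mp\beta t_k}{N}+\frac{\alpha^2+\beta^2}{2N^2}. \tag{6}$$

Completing the square shows that (6) equals

$$\pm2^{-k}N^{-2}\alpha\beta+\tfrac12(t-t^*)^TC_k(t-t^*),$$

where $t^*$ is linear in $(\alpha,\beta)$ and $\|t^*\|_\infty\le(|\alpha|+|\beta|)/N$. At a C-stationary point we must have $t=t^*$. The one-sided derivatives in the old variables are then those of $\Phi$. Hence the conclusions of Step 1 remain valid, and $\|t\|_\infty\le3$.

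For each new variable $t_j$, with lower level variable $y_{t_j}$, add $\frac1{12}(y_{t_j}^2-t_j^2)$ to the representative. The new diagonal blocks of the Hessian are $C_k-\frac16I$ and $\frac16I$. Their spectra lie in $[\frac16,\frac{17}6]\subset J_\theta$, and their absolute row sums are at most 3. All other changes to the Hessian have total mass at most $7R/N\le\tau$. Thus $\kappa\le\kappa_0$.

Apart from a constant term, which we discard, the coefficients are now multiples of $1/(12N^2)$ bounded by an absolute constant. Multiplication by $12N^2$ makes them integers of size $O(R^2)$. Before multiplying, add enough dummy variables with cost $\frac12(x_j^2+y_j^2)$ that $n$ exceeds this size. □

For later use, note that before the final multiplication the Hessian in $(x,y)$ has spectrum in $[0.06,3]$ and absolute row sums at most 4. In the coordinates of (1), this gives

$$0.1\,I\preceq H\preceq6I,\qquad \sum_k|H_{jk}|\le16\quad\text{for all }j. \tag{7}$$

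### 3.3 Hardness of Local Minimization

Given an instance of local Max-Cut, put

$$P(x)=2\sum_{i<j}\omega_{ij}x_ix_j+\sum_ix_i,\qquad h_i=\partial_iP,\qquad W=1+2\sum_{i<j}\omega_{ij}.$$

The function $h_i$ does not depend on $x_i$, and it is an odd integer at every sign vector. If $\sigma_ih_i(\sigma)<0$ for all $i$, then $\sigma$ solves the instance.

The polynomial $P$ may have fractional stationary points. We exclude them by a penalty that lets only one coordinate at a time move away from $\pm1$. For $x,p\in\mathbb R^m$ let

$$A_i=|x_i|+p_i^+-1,\qquad B_i=\sum_{j>i}p_j^+-p_i^- .$$

Let $\gamma$ be the largest power of two not exceeding $1/(100mW^2)$, and define

$$\Psi(x,p)=\frac12\sum_i(A_i^2+B_i^2)+\gamma P(x)+\gamma^2\sum_ip_i^-,\qquad\delta=\gamma^3. \tag{8}$$

This is a kinked quadratic with dyadic coefficients.

**Lemma 3.3** *Suppose $(x,p)\in[-3,3]^{2m}$ and that, in each coordinate, either $\Psi$ is $\delta$-minimal or (B) holds. Then $|x_i|>0.9$ for all $i$, and $\sigma=\operatorname{sign}x$ solves local Max-Cut.*

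*Proof* We have $|h_i(x)|\le3W$. If $|x_i|>2$, then $\sigma_i\,\partial\Psi/\partial x_i=A_i+\gamma\sigma_ih_i>0$. So (B) never holds for $x_i$. Minimality in $x_i$ says that

$$|A_i+\gamma\sigma_ih_i|\le\delta\ \text{ if }x_i\ne0,\qquad A_i\ge\gamma|h_i|-\delta\ \text{ if }x_i=0. \tag{9}$$

In both cases,

$$A_i\ge-4W\gamma,\qquad \gamma|h_i|\le|A_i|+\delta. \tag{10}$$

If $p_i^+\le5W\gamma$, then (10) gives $|x_i|\ge1-9W\gamma>0$, and (9) then gives $A_i\le4W\gamma$. Thus

$$p_i^+\le5W\gamma\quad\Longrightarrow\quad x_i\ne0\ \text{ and }\ |x_i-\sigma_i|\le9W\gamma. \tag{11}$$

Next, $B_i\ge0$ for every $i$. This is clear if $p_i\ge0$. If $p_i<0$, then $\partial\Psi/\partial p_i=B_i-\gamma^2$, and either alternative gives $B_i\ge\gamma^2-\delta>0$.

If $p_i>0$, then $\partial\Psi/\partial p_i=A_i+\sum_{j<i}B_j$, which is positive when $p_i>2$. So (B) is excluded, and

$$\Big|A_i+\sum_{j<i}B_j\Big|\le\delta\qquad\text{whenever }p_i>0. \tag{12}$$

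Suppose that some $p_k$ is positive, and take the least such $k$. By (12), $A_k\le\delta$, so $p_k\le1+\delta$. We also have

$$\sum_{j>k}p_j^+=B_k\le5W\gamma .$$

Indeed, either this sum is zero, or (12) and (10) apply to some $j>k$ and give $B_k\le\delta-A_j\le5W\gamma$.

Since $B_j\ge0$, it follows that $p_j^-\le\sum_ip_i^+<2$ for all $j$. Hence $\Psi$ is $\delta$-minimal in every $p_j$. For $j<k$ the left derivative in $p_j$ is $B_j-\gamma^2$, so $B_j\le2\gamma^2$. Now (12) gives $|A_k|\le2m\gamma^2$, and (10) gives

$$|h_k(x)|\le3m\gamma<\tfrac12 .$$

On the other hand, (11) applies to every $j\ne k$. So $h_k(x)$ is within $9W^2\gamma<\frac12$ of an odd integer. This is a contradiction.

Therefore $p\le0$, and $B_i\ge0$ forces $p=0$. By (11), $|x_i-\sigma_i|\le9W\gamma<0.1$ for all $i$. The right derivative in $p_i$ is $A_i$, so $A_i\ge-\delta$. By (9), $\sigma_ih_i(x)\le2\gamma^2$. Thus

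$$\sigma_ih_i(\sigma)\le2\gamma^2+9W^2\gamma<1.$$

The left side is an odd integer, so it is negative. □

**Theorem 3.2** *For every $\kappa_0>17+12\sqrt2$, finding a local minimizer of $RBP$ is PLS-complete on instances with $\kappa\le\kappa_0$ and integer coefficients of absolute value at most $n$. On this class it is PLS-hard to find an $x$ within $\ell_\infty$-distance $1/2$ of a local minimizer, even when all local minimizers lie in $[-3,3]^n$.*

*Proof* Membership is Lemma 2.1. Apply Theorem 3.1 to (8). By Lemma 3.3, the first $m$ coordinates of every local minimizer exceed $0.9$ in absolute value, and their signs solve local Max-Cut. Every point within distance $1/2$ has the same signs in these coordinates. Fact 1 completes the proof. □

**Corollary 3.1** *On the class of Theorem 3.2, finding a C-stationary point is CLS-hard.*

*Proof* Take $\Psi$ and $\varepsilon\le1$ as in Fact 2, and let $L$ be the mass of $\nabla^2\Psi$. Apply Theorem 3.1 with $\delta=\varepsilon/(L+1)$. Given a C-stationary point, let $\xi'$ be the projection of $\xi$ onto $[-2,2]^d$. The projection changes each derivative by at most $L\delta$. In case (A), $|\partial_i\Psi(\xi')|\le\varepsilon$. In case (B), $\xi_i'=\pm2$ and $\pm\partial_i\Psi(\xi')\le\varepsilon$, with matching signs. So $\xi'$ solves the problem in Fact 2. □

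### 3.4 Length of Descent Paths

The next result adapts the oscillation argument for Chebyshev–Rosenbrock functions (see [9]) to a bounded condition number.

**Theorem 3.3** *For every $\kappa_0>\kappa^*$ there is $c>1$ with the following property. For each $n\ge2$, there are an instance of $RBP$ with $\kappa\le\kappa_0$ and a point $x^0$ such that every polygonal path from $x^0$ to a C-stationary point, along which $F(x,|x|)\le F(x^0,|x^0|)$, has at least $c^{\,n-1}/32$ segments.*

*Proof* Choose $\theta$ as in Theorem 3.1. Put $c=\sqrt2/\theta$, $\ell=n-1$ and $\eta=2\delta_\ell=4c^{-2\ell}$. Consider $\Phi(w)=G(w)+\eta w_0$, with starting point $w_l=2c_l$. There $r_l=0$ for $l<\ell$ and $r_\ell=-\theta c_\ell$, so $\Phi\le3\eta$.

At a C-stationary point, the number $\pi$ of Lemma 3.2 satisfies $\pi\ge\eta>\delta_\ell$. Hence (ii) holds with $\pi\operatorname{sign}w_0=-\eta$, and so $w_0<-2$. Along the path, $w_0$ therefore takes every value in $[-2,2]$.

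While $w_0\ge-2$, we have $G\le5\eta$ and thus $|r_l|\le\sqrt{10\eta}$. Put $\bar w_l=w_l/c_l$ and $T(s)=2|s|-2$. Then $\bar w_{l+1}=T(\bar w_l)+r_l/c_{l+1}$. Since $T$ is 2-Lipschitz,

$$|\bar w_k-T^k(w_0)|\le2^k\sqrt{10\eta}\sum_{l\ge0}\theta^{-l-1}\le16\cdot2^kc^{-\ell}.$$

Take the largest integer $k$ with $2^k\le c^\ell/16$. If $k<0$, there is nothing to prove. Otherwise $k\le\ell$, and the error above is at most 1.

At $w_0=2-4j/2^k$, for $j=0,\dots,2^k$, the iterate $T^k$ equals $2(-1)^j$. So the signs of $w_k$ alternate at the first visits to these values. Each segment accounts for at most one sign change. Hence there are at least $2^k>c^\ell/32$ segments. □

Since $F$ is convex on each branch, the theorem covers every method whose successive iterates lie in a common branch and do not increase $F$. This includes the scheme of [12]. Its subproblem steps stay in one branch, and its $\delta$-active projection maps onto a face of a branch containing the current point.

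### 3.5 Two Polynomial Algorithms

The first algorithm adapts the parametric pivoting of Pang and Chandrasekaran [13] to the disjunctions in (1). For $S\subseteq\{1,\dots,2n\}$ and $s\in\mathbb R$, let $z^S(s)$ be the solution of

$$z_j=s\quad(j\notin S),\qquad\nabla_jF(z)=0\quad(j\in S).$$

It is affine in $s$. An index is *open* if neither member of its pair belongs to $S$.

**Algorithm 1** (for $\varrho<1$)

- *Step 0.* Set $S=\emptyset$. Choose $s\ge0$ with $sH\mathbf 1\ge g$.
- *Step 1.* Let $V$ be the set of open $j$ with $\nabla_jF(z^S(0))<0$. If $V=\emptyset$, return $z^S(0)$.
- *Step 2.* Decrease $s$ to the largest value at which $\nabla_jF(z^S(s))=0$ for some $j\in V$. Add one such $j$ to $S$, and go to Step 1.

**Theorem 3.4** *(i) If $\varrho<1$, Algorithm 1 returns a local minimizer of $RBP$ after at most $n$ pivots.*

*(ii) For every $r>1$, finding a local minimizer is PLS-complete on instances with $\varrho<r$, even when $\kappa$ is bounded by a constant depending only on $r$.*

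*Proof* (i) Step 0 is possible because $H\mathbf 1>0$. Let $q$ be the derivative of $z^S$ in $s$. Then $q_j=1$ off $S$, and $H_{jj}q_j=-\sum_{k\ne j}H_{jk}q_k$ on $S$. Hence $|q_j|\le\varrho\|q\|_\infty$ on $S$, and so $\|q\|_\infty=1$. Thus, for $j\in S$, the difference $z_j^S(s)-s$ strictly increases as $s$ decreases.

It follows that the algorithm maintains $z_j^S(s)\ge s$ on $S$, and $\nabla_jF(z^S(s))\ge0$ for open $j$. Here we use that the derivatives are affine in $s$, and that a pivot does not change the current point. Every pivot takes place at some $s>0$ and closes one pair, so there are at most $n$ pivots.

At termination, $z_j^S(0)>0$ on $S$, and the open indices have nonnegative derivatives. The set $S$ contains at most one index from each pair. Lemma 2.1 now applies.

(ii) Take a hard instance from Theorem 3.2, scaled as in (7), and an integer $\Gamma>16/(r-1)$. For each coordinate $z_j$, introduce a new pair $(u_j',v_j')$ and add

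$$\tfrac\Gamma2(u_j'-z_j)^2+\tfrac12(v_j')^2+v_j'$$

to $F$. The rows of $z_j$, $u_j'$ and $v_j'$ have dominance ratios at most $1+16/\Gamma$, $1$ and $0$, respectively. By (7) and the inequality $\|u'\|^2\le2\|z\|^2+2\|u'-z\|^2$, the new spectrum lies in $[1/30,\,2\Gamma+6]$.

At a local minimizer, Lemma 2.1 forces $v_j'=0$, and then $u_j'=z_j$. The added terms therefore have zero gradient in $z$. So $z$ is a local minimizer of the original instance. □

Diagonal dominance can fail even when $\kappa$ is close to 1. The second algorithm uses only the spectrum. It switches a pair shortly before the pair violates optimality, with a safety margin that shrinks over time. Scale-dependent thresholds of a similar kind are used for congestion games in [3].

Put $K=6+\lceil\log_2n\rceil$ and suppose that $\kappa\le1+1/(16K)$. After dividing $F$ by $H_{11}$, we have $H=I-E$ with $\|E\|\le\epsilon:=1/(16K)$.

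Let $z$ be the minimizer on a branch, and put $q=g+Ez=z-\nabla F(z)$. Then $z=\Pi(q)$, where $\Pi$ is the projection onto the branch. In pair $i$, let $a_i$ be the component of $q$ at the chosen index, and $b_i$ the other component. By Lemma 2.1, $z$ is a local minimizer if $a_i>0$ whenever $b_i>0$.

**Algorithm 2** (for $\kappa\le1+1/(16K)$)

- *Step 0.* Take any branch, and a positive integer $\rho_0\ge\|q\|$ of polynomial length. Set $t=0$. Define $\rho_k=2^{-k}\rho_0$ and, for $b\ge0$,
$$\phi_t(b)=\min\Big\{b,\ \frac1K\sum_{k\ge t}\min(b,\rho_k)\Big\}.$$
- *Step 1.* Minimize $F$ on the current branch. Let $V_t=\{i\mid b_i>0,\ a_i<\phi_t(b_i)\}$. If $V_t=\emptyset$, return the minimizer.
- *Step 2.* Switch every pair in $V_t$, increase $t$ by one, and go to Step 1.

**Theorem 3.5** *If $\kappa\le1+1/(16K)$, Algorithm 2 finds an exact local minimizer of $RBP$ in polynomial time.*

*Proof* Each $\phi_t$ is concave and nondecreasing, and lies between $0$ and the identity. So it is 1-Lipschitz. If $b\ge\rho_t/(4\sqrt n)$, the sum defining $\phi_t(b)$ is at most $(5+\frac12\log_2n)\,b\le Kb$. For such $b$,

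$$\phi_t(b)-\phi_{t+1}(b)=\min(b,\rho_t)/K. \tag{13}$$

We show by induction that $\|b_{V_t}\|\le\rho_t$. This is clear for $t=0$. Primes will denote quantities after the switch. Since $a_i^+\le b_i$ on $V_t$,

$$\|z'-z\|\le\|\Pi'(q')-\Pi'(q)\|+\|\Pi'(q)-\Pi(q)\|\le\epsilon\|z'-z\|+\sqrt2\,\rho_t .$$

Hence $\|q'-q\|\le2\epsilon\rho_t=\rho_t/(8K)$. Let $\Delta_i$ be the norm of the part of $q'-q$ in pair $i$.

Let $(\alpha_i,\beta_i)$ be the components of the old vector $q$, ordered according to the new branch. The switching rule ensures that $\beta_i\le0$ or $\alpha_i\ge\phi_t(\beta_i)$.

Consider $i\in V_{t+1}$ with $b_i'\ge\rho_t/(4\sqrt n)$. If $\beta_i\le0$, then $b_i'\le\Delta_i$. Otherwise

$$\phi_t(b_i')-2\Delta_i\le a_i'<\phi_{t+1}(b_i').$$

By (13), this gives $\min(b_i',\rho_t)<2K\Delta_i\le\rho_t/4$. In both cases $b_i'\le2K\Delta_i$. The remaining indices of $V_{t+1}$ contribute a vector of norm at most $\rho_t/4$. Therefore

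$$\|b'_{V_{t+1}}\|\le2K\|q'-q\|+\rho_t/4\le\rho_{t+1}.$$

On every branch, $q$ has polynomial encoding length. So after polynomially many rounds, $\rho_t$ is smaller than every possible positive value of $b_i$, and $V_t$ is empty. Since $\phi_t(b)>0$ for $b>0$, the returned point is a local minimizer. Each round solves one convex quadratic program, and the series in $\phi_t$ has a geometric tail that can be summed exactly. □

**Remark 3.1**

1. Hardness does not depend on $x$ appearing in the lower level constraints. If the lower level projects $x$ onto the fixed orthant $\{y\ge0\}$, then $y=x^+$, and $(u,v)=(y,y-x)$ again gives (1). This substitution changes condition numbers by a factor less than 7.
2. Both algorithms apply to the lower level $\min_{y\ge0}\frac12y^TQy-x^Ty$ with any $Q\succ0$, provided there are no upper level constraints. The hypotheses then refer to the Hessian of $F$ in the variables $u=y$ and $v=Qy-x$.

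## 4 Illustrative Examples

**Example 4.1** Let $z=(u_1,v_1,u_2,v_2)$ and

$$F=\|z\|^2+u_1u_2-6u_1-3v_1-3u_2-v_2 .$$

Here $\varrho=1/2$. Algorithm 1 starts with the gradient $(3s-6,\,2s-3,\,3s-3,\,2s-1)$, so $u_1$ enters at $s=2$. Then $u_1=(6-s)/2$, and the two open derivatives are $3s/2$ and $2s-1$. So $v_2$ enters at $s=1/2$. The output is $z=(3,0,0,\frac12)$, that is, $x=(3,-\frac12)$ and $y=(3,\frac12)$.

**Example 4.2** Global minimization is NP-hard even where both algorithms apply. Let $A$ be the adjacency matrix of a graph on $n$ vertices, let $D=I-10^{-3}n^{-2}A$, and put

$$F=\tfrac14(\|x\|^2+\|y\|^2)+\tfrac12x^T(D^{-1}-I)x-\mathbf 1^Ty .$$

The absolute row sums of $H-I$ are at most $0.004/n$, so Theorems 3.4(i) and 3.5 both apply. However, $F(x,|x|)=\frac12x^TD^{-1}x-\|x\|_1$ has minimum value $-\frac12\max_{\sigma\in\{\pm1\}^n}\sigma^TD\sigma$. This value determines the size of a maximum cut.

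**Example 4.3** A small stationarity residual does not imply proximity to a solution. At the starting point of Theorem 3.3, $\Phi$ is differentiable, and its only nonzero partial derivatives are $\eta$ and $\theta^2c_\ell$. Both are exponentially small in $n$. Yet every C-stationary point is at distance more than 4, and we may take $\kappa\le34$.

## 5 Conclusion

Strong convexity at both levels, MPEC-LICQ, small integer data and a condition number of 34 still leave local bilevel minimization PLS-complete. For the class $RBP$, the boundary in terms of diagonal dominance is exact: the instances with $\varrho<r$ are polynomially solvable for $r\le1$ and PLS-complete for $r>1$. In terms of the condition number alone, our results do not settle the range between $1+1/(16K)$ and $17+12\sqrt2$.
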